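\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\Ask}{\textsf{Ask}}

\title{Exact Compression of Interactive Protocols under Pure Differential Privacy, with Optimal Dependence on the Domain Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single private report about a binary vector of length $n$ with at most $d$ ones can be compressed to a length that does not depend on $n$. We determine what happens when the users and the server interact for any number of rounds. We give a compressor for every interactive protocol with pure local differential privacy on a domain of size $M$. The server obtains a transcript with exactly the original distribution, and the privacy budget increases by an arbitrarily small amount. For a fixed budget and a fixed increase, each user uploads $O(M)$ bits in expectation, whatever the numbers of rounds and users. We also prove a matching lower bound. For fixed $d$, fixed metric privacy budgets $\varepsilon<\varepsilon'$, and at least a suitable constant number of users, simulating an $\varepsilon$-private protocol on $d$-sparse vectors with budget $\varepsilon'$ costs $\Theta(n^d)$ bits per user in the worst case. Without privacy, $O(d\log n)$ bits suffice. The compressor also applies outside privacy. The zero-error internal information complexity of a two-party Boolean function with $F$ table entries is attained within $\alpha$ in $O(\sqrt F\alpha^{-1}\log^2(F/\alpha))$ alternations. This improves the bound $(F/\alpha)^{O(F)}$ of Braverman and Schneider and answers their question of whether the exponential dependence is necessary. We count only uploads, allow unlimited shared randomness, and do not claim computational efficiency.
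\end{abstract}

\section{Introduction}

\textbf{Differential privacy} \cite{dmns} limits how much a released message can depend on sensitive data. In its local form \cite{klnrs} the server is not trusted, so each user randomizes everything that she sends. When a user holds a vector, \textbf{metric differential privacy} \cite{andres} with the Hamming distance protects each coordinate with a budget $\varepsilon$.

Adjacency lists, lists of rated items and lists of genetic variants are \textbf{sparse vectors}: they have length $n$ but at most $d\ll n$ nonzero entries. Such a vector takes $O(d\log n)$ bits to write down, while its randomized response takes $\Omega(n)$ bits. Hillebrand, Suppakitpaisarn and Shibuya \cite{hss} showed that a server can obtain an exact sample of randomized response from $O(\varepsilon d+1)$ uploaded bits, with a constant-factor increase of the budget. For one report, privacy therefore makes communication cheaper than sending the data.

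Many private algorithms are \textbf{interactive}. Triangle counting is often done in two rounds \cite{imc}, and core decomposition uses many rounds \cite{dll}. In general, the server may return to a user as often as it likes, provided that the whole transcript is private \cite{jmnr}. We ask whether the saving of \cite{hss} survives in this setting. How many bits must the users upload so that the server can reproduce the transcript of a private protocol, if the uploads must be private too?

The known private compressors \cite{bs15,bns,ft,shah,ppr} treat one message at a time. Among them, the Poisson private representation (PPR) \cite{ppr}, on which \cite{hss} is built, is exact and multiplies the budget by a factor larger than two. For a single randomized response of fixed sparsity, Bang and Lee \cite{banglee} obtain an exact simulation of constant length with an arbitrarily small increase of the local budget. Applied to an interactive protocol, these methods pay for every message.

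Other work treats a protocol as a whole. McGregor et al.\ \cite{mmprtv} bound the information cost of private two-party protocols and compress them using \cite{bbcr}, but this argument gives no privacy guarantee for the result. Joseph et al.\ \cite{jmnr} replace repeated visits by visits to additional users, which requires i.i.d.\ data. Joseph, Mao and Roth \cite{jmr} show the limits of such replacements through communication complexity. A communication complexity bound cannot exceed the length of the inputs, so it cannot show that privacy costs more than sending the data.

\subsection{Our Contributions}

\paragraph{A Compressor for Interactive Protocols.}
Consider a protocol with pure local budget $D$ in which each user has $M$ possible inputs, and let $0<\lambda\le1$. In Section~\ref{sec:algo} we simulate it exactly. The local budget, and the metric budget if there is one, increase by at most $\lambda$. In Section~\ref{sec:theory} we show that each user sends, in expectation,
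\[
O\bigl(1+M\min\{D,D^2\}/\lambda^2\bigr)
\]
messages of $\lceil\log_2(M+1)\rceil$ bits. A variant sends $O(M)$ bits in total when $D$ and $\lambda$ are fixed. The bounds hold on every input. They depend neither on the number of users nor on the length of the original protocol.

\paragraph{A Matching Lower Bound.}
In Section~\ref{sec:lower} we show that the linear dependence on $M$ is necessary. Fix $d$ and two metric budgets $\varepsilon<\varepsilon'$, and let the number of users be at least a constant that depends on these three numbers. As $n$ grows, the worst-case expected upload per user is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
One randomized response, simulated with budget $O(\varepsilon)$ \cite{hss} & $O(\varepsilon d+1)$\\
Any protocol, simulated without privacy & $O(d\log n)$\\
Any $\varepsilon$-private protocol, simulated with budget $\varepsilon'$ (this paper) & $\Theta(n^d)$\\
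\hline
\end{tabular}
\end{center}
For $d=1$, interaction brings back the $\Omega(n)$ cost that \cite{hss} removes. For $d\ge2$, the cost exceeds that of uncompressed randomized response. The lower bound counts messages of unlimited length. It allows a simulation error of $1/4$ and approximate privacy with a small constant $\delta$. For two users with unrestricted $n$-bit vectors, fixed budgets and $\delta\le2^{-n}$, we obtain a lower bound of $2^{\Omega(n)}$ rounds.

These lower bounds concern specially constructed protocols. As in \cite{hss,ppr}, they require that the server, which has no input, reproduce the transcript. Exponential round lower bounds were known for perfect privacy and for a relaxation of it \cite{kush,ada}, which are different notions from differential privacy.

\paragraph{Convergence of Information Complexity.}
Braverman and Schneider \cite{brsch} proved that the zero-error information complexity of a two-party Boolean function with $F$ table entries is attained within $\alpha$ by a protocol with $(F/\alpha)^{O(F)}$ alternations. In discussing their Open Problem~1.2, they ask whether the exponential dependence on $F$ is necessary. In Section~\ref{sec:ic} we show that $O(\sqrt F\alpha^{-1}\log^2(F/\alpha))$ alternations suffice for internal information cost. To our knowledge, no polynomial bound was known.

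\section{Preliminaries}

We write $[q]=\{1,\dots,q\}$ and $u_+=\max\{u,0\}$. Information is measured in nats. Products, square roots, exponentials and logarithms of vectors are taken coordinatewise.

\subsection{Interactive Protocols}

\begin{definition}[Protocol]
There are $N$ users, and user $i$ holds an input $x_i$ from a finite set $X_i$. A public random string $R$ is drawn independently of $\bx=(x_1,\dots,x_N)$. Given $R$ and the \emph{history} $h$ of bits sent so far, the server either halts or names a user $i$. That user sends a bit $b$ with a probability $p_h(b\mid x_i)$, which may depend on $R$. On every input the protocol halts with probability one. The final history $\tau$ is the \emph{transcript}, and $(R,\tau)$ is the \emph{view}.
\end{definition}

This covers users with private memory, because we can condition each bit on the input and the history. The server's coins are part of $R$. Its announcements are functions of $R$ and $h$, and we do not charge for them. A \emph{turn} is a maximal run of consecutive bits from one user. The number of turns is at most the number of uploaded bits. A round in which every user sends a message of any length takes at most $N$ turns.

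\begin{definition}[Simulation]
A protocol $\Pi'$ \emph{simulates} $\Pi$ with error $\beta$ if there is a function of the view of $\Pi'$ whose distribution, on every input, is within total variation distance $\beta$ of that of the view of $\Pi$. The simulation is \emph{exact} if $\beta=0$.
\end{definition}

\subsection{Differential Privacy}

Let $X_{n,d}$ be the set of vectors in $\{0,1\}^n$ with at most $d$ ones. The bound $d$ is public.

\begin{definition}[Privacy of a protocol \cite{andres,jmnr}]
Consider the requirement that $\PP_{\bx}[E]\le e^{\varepsilon}\PP_{\bx'}[E]+\delta$ for every event $E$ about the view. A protocol is \emph{$(\varepsilon,\delta)$-locally private} if this holds whenever $\bx$ and $\bx'$ differ in the input of one user. A protocol on $X_{n,d}$ is \emph{$(\varepsilon,\delta)$-metric private} if it holds whenever they differ in one coordinate of one user's vector. When $\delta=0$ we omit it and call the privacy \emph{pure}.
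\end{definition}

Chaining the inequality along $j$ changes gives the parameters $(j\varepsilon,je^{j\varepsilon}\delta)$. This is called group privacy. Any two vectors of $X_{n,d}$ are joined inside $X_{n,d}$ by at most $2d$ changes, so $\varepsilon$-metric privacy implies $2d\varepsilon$-local privacy.

Fix $R$, let $P_{\bx}(h)$ be the probability of reaching $h$, and suppose that all inputs reach the same histories. Choose reference inputs $\bo=(o_1,\dots,o_N)$. The \emph{likelihood vector} $L_{i,h}\in(0,\infty)^{X_i}$ is defined as follows. It equals $\mathbf 1$ at the empty history, it is unchanged when another user speaks, and
\[
L_{i,hb}(z)=L_{i,h}(z)\,\frac{p_h(b\mid z)}{p_h(b\mid o_i)}
\]
when user $i$ speaks at $h$. Consequently,
\begin{equation}\label{eq:lik}
P_{\bx}(h)=P_{\bo}(h)\prod_{j}L_{j,h}(x_j),
\qquad
\sum_b p_h(b\mid o_i)L_{i,hb}=L_{i,h}\quad\text{if $i$ speaks at $h$.}
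\end{equation}
There are countably many histories and finitely many inputs. Hence a pure privacy guarantee holds for almost every fixed $R$, and it bounds the ratios $L_{i,h}(z)/L_{i,h}(z')$. In a $D$-locally private protocol, all inputs reach the same histories and $e^{-D}\le L_{i,h}\le e^D$.

\subsection{Convex Order}

For compactly supported finite measures on $\R^k$ of equal mass, write $\nu\preceq\nu'$ if $\int g\,d\nu\le\int g\,d\nu'$ for every convex $g$. We use three classical results.

\begin{theorem}[Strassen \cite{strassen}]\label{thm:strassen}
If $\nu\preceq\nu'$, there is a Markov kernel $(\xi_v)$ such that $\xi_v$ has mean $v$ for $\nu$-almost every $v$, and $\int\xi_v\,d\nu(v)=\nu'$.
\end{theorem}

\begin{theorem}[see \cite{winkler}]\label{thm:atoms}
A compactly supported distribution on a $k$-dimensional affine space is a mixture of distributions that have the same mean and at most $k+1$ atoms, all in its support.
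\end{theorem}

The couplings and mixtures in these two theorems form nonempty compact sets defined by closed conditions. By the standard measurable selection theorem, we may choose them measurably in their data.

\begin{theorem}[Theorem 4 of \cite{hoeffding}]\label{thm:hoeffding}
Let $Y$ and $Y'$ count the marked elements in $k$ draws from a finite population, without and with replacement respectively. Then $\EE g(Y)\le\EE g(Y')$ for every continuous convex $g$.
\end{theorem}

\section{Our Algorithm: Lazy Simulation}
\label{sec:algo}

Let $\Pi$ be $D$-locally private, let $M_i=|X_i|$, and let $0<\lambda\le1$. The server first draws the public string of $\Pi$, which we regard as fixed from now on. It then produces a history $h$ of $\Pi$ bit by bit, and only occasionally consults a user.

\paragraph{Issue of PPR: Every Message Has a Cost.}
A private protocol may contain arbitrarily many messages, each of which says very little. Compressing them separately costs at least one bit each. Moreover, the transcript can be $D$-private although the budgets of the individual messages add up to much more than $D$. A constant-factor loss on each message then gives no bound on the total loss.

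\paragraph{Our Idea 1: Steering the Likelihood Vector.}
For each user, the server keeps a vector $\Lambda_i\in(0,\infty)^{X_i}$, initially $\mathbf 1$. Up to a common factor, $\Lambda_i(z)$ is the likelihood of the user's actual replies under the input $z$. Algorithm~\ref{algo:ask} moves this vector according to any distribution whose mean is $\Lambda_i$. The condition on the mean is what makes the reply probabilities sum to one.

\begin{algorithm}[ht]
\caption{$\Ask(i,\xi)$ obtains one message from user $i$}
\label{algo:ask}
\KwIn{A compactly supported distribution $\xi$ on $(0,\infty)^{X_i}$ with mean $\Lambda_i$}
The server decomposes $\xi$ by Theorem~\ref{thm:atoms}, within the affine hull of its support\;
It draws one component $\sum_c a_c\delta_{v_c}$ and announces it\;
User $i$ replies $c$ with probability $a_c\,v_c(x_i)/\Lambda_i(x_i)$\;
The server sets $\Lambda_i\gets v_c$\;
\end{algorithm}

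A reply takes at most $\lceil\log_2(M_i+1)\rceil$ bits. It takes one bit if $\xi$ is supported on a line.

\paragraph{Our Idea 2: Blurring.}
Keeping $\Lambda_i=L_{i,h}$ would require a reply at every step. We keep $\Lambda_i$ at a random point near $L_{i,h}$, with a density $\nu_{i,h}$. Let $W\in\R^{X_i}$ have independent coordinates with density $\phi(u)\propto(1-u^2)_+^3$. We use one of two choices.
\begin{itemize}
\item \emph{Multiplicative blur:} $\nu_{i,h}$ is the density of $L_{i,h}e^{U}$, where $U(z)=\frac\lambda2W(z)-\ln\EE e^{\lambda W(z)/2}$.
\item \emph{Additive blur:} $\nu_{i,h}$ is the density of $L_{i,h}+\frac{\lambda}{3}e^{-D}W$.
\end{itemize}
In both cases $\nu_{i,h}$ has mean $L_{i,h}$, and every $v$ in its support satisfies
\begin{equation}\label{eq:support}
0<v(z)\le2L_{i,h}(z),
\qquad
\frac{v(z)}{v(z')}\le e^{\lambda}\,\frac{L_{i,h}(z)}{L_{i,h}(z')}.
\end{equation}
For the additive blur, this follows from $L_{i,h}\ge e^{-D}$ and $(1+\lambda/3)/(1-\lambda/3)\le e^\lambda$.

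The blur is a small stock of information that the user has released in advance. Releasing signals in advance is also the idea of the bundling scheme of Braverman and Schneider \cite{brsch}. They keep a separate stock for each of exponentially many types of signal, whereas one blurred vector serves all types.

\paragraph{Our Idea 3: Moving Only the Difference.}
Suppose that user $i$ speaks at $h$, and let
\[
\bar\nu_h=\sum_b p_h(b\mid o_i)\,\nu_{i,hb}.
\]
If $\Lambda_i$ had density $\bar\nu_h$, the server could generate the bit $b$ by Bayes' rule, with no help from the user. Draw $b$ from $p_h(\cdot\mid o_i)$ independently of $W$. By \eqref{eq:lik}, the blurred vector at $hb$ then has the blurred vector at $h$ as its conditional mean given $W$. Jensen's inequality gives $\nu_{i,h}\preceq\bar\nu_h$. The convex order depends only on the difference of the two measures, so we also have
\begin{equation}\label{eq:residual}
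(\nu_{i,h}-\bar\nu_h)_+\preceq(\bar\nu_h-\nu_{i,h})_+.
\end{equation}
Let $(\xi_{h,v})$ be a kernel given by Theorem~\ref{thm:strassen} for \eqref{eq:residual}. The server leaves the common part of the two densities in place and applies this kernel to the rest.

Updating a perturbed state only when two densities disagree is familiar from the lazy leader algorithm of Kalai and Vempala \cite{kv}. Here the step has mean zero, so the probability of an update is \emph{quadratic} in the size of the step. Privacy bounds the expected sum of these squares, however many steps there are. Algorithm~\ref{algo:lazy} gives the full procedure.

\begin{algorithm}[ht]
\caption{Lazy simulation of $\Pi$}
\label{algo:lazy}
$h\gets\emptyset$\;
\lForEach{user $i$}{$\Lambda_i\gets\mathbf 1$, then $\Ask(i,\nu_{i,\emptyset})$}
\While{$\Pi$ does not halt at $h$}{
  Let $i$ be the user who speaks at $h$\;
  With probability $\bigl(1-\bar\nu_h(\Lambda_i)/\nu_{i,h}(\Lambda_i)\bigr)_+$, call $\Ask(i,\xi_{h,\Lambda_i})$\;
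  Draw $b$ with probability $p_h(b\mid o_i)\,\nu_{i,hb}(\Lambda_i)/\bar\nu_h(\Lambda_i)$\;
  $h\gets hb$\;
}
\Return $h$
\end{algorithm}

With the additive blur, we replace the initial call by $M_i$ calls, each of which adds the noise to one coordinate.

\section{Theoretical Analysis}
\label{sec:theory}

We begin with exactness and privacy.

\begin{theorem}\label{thm:privacy}
Let $\Pi$ be $D$-locally private and let $0<\lambda\le1$. With either blur, Algorithm~\ref{algo:lazy} simulates $\Pi$ exactly and is $(D+\lambda)$-locally private. If $\Pi$ is $\varepsilon$-metric private, the algorithm is $(\varepsilon+\lambda)$-metric private.
\end{theorem}

\begin{proof}
Let $\QQ$ be the distribution of an execution in which every reply $c$ is drawn with probability $a_c$, without looking at any input. On input $\bx$, the factors $v_c(x_i)/\Lambda_i(x_i)$ of successive replies telescope. Hence, after any fixed number of steps, the execution on $\bx$ has density
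\begin{equation}\label{eq:density}
\prod_i\Lambda_i(x_i)
\end{equation}
with respect to $\QQ$.

We prove the following invariant by induction on $h$.
\begin{quote}
Under $\QQ$, the algorithm reaches $h$ with probability $P_{\bo}(h)$. Given that it does, the vectors $\Lambda_1,\dots,\Lambda_N$ at that moment are independent, with densities $\nu_{1,h},\dots,\nu_{N,h}$.
\end{quote}
The initial calls establish it for $h=\emptyset$. Suppose that it holds at $h$, where user $i$ speaks. The part $\min\{\nu_{i,h},\bar\nu_h\}$ of the density of $\Lambda_i$ stays in place. The part $(\nu_{i,h}-\bar\nu_h)_+$ is carried to $(\bar\nu_h-\nu_{i,h})_+$. So $\Lambda_i$ has density $\bar\nu_h$ just before $b$ is drawn, and the pair $(b,\Lambda_i)$ has joint density $p_h(b\mid o_i)\nu_{i,hb}$. The other vectors are neither read nor changed. This proves the invariant at $hb$. It also shows that the denominators in the algorithm are almost surely positive.

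By \eqref{eq:density}, the invariant and \eqref{eq:lik}, the probability of reaching $h$ on input $\bx$ is
\[
P_{\bo}(h)\prod_i\int v(x_i)\,\nu_{i,h}(v)\,dv
=P_{\bo}(h)\prod_iL_{i,h}(x_i)=P_{\bx}(h).
\]
Thus the algorithm halts almost surely, and the simulation is exact.

On the event that the output is $\tau$, the whole view has density \eqref{eq:density}, and $\Lambda_i$ lies in the support of $\nu_{i,\tau}$. Changing $x_i$ from $z'$ to $z$ multiplies the density by $\Lambda_i(z)/\Lambda_i(z')$. By \eqref{eq:support}, this is at most $e^\lambda L_{i,\tau}(z)/L_{i,\tau}(z')$. Both privacy claims follow.
\end{proof}

We turn to the communication cost.

\begin{theorem}\label{thm:comm}
Let $\Pi$ be $D$-locally private, let $0<\lambda\le1$, and put $D_*=\min\{D,D^2\}$. On every input, user $i$ sends in expectation
\begin{enumerate}
\item[(a)] $O(1+M_iD_*/\lambda^2)$ messages of at most $\lceil\log_2(M_i+1)\rceil$ bits with the multiplicative blur;
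\item[(b)] $O(M_i+M_ie^{4D}D_*/\lambda^2)$ bits with the additive blur.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{lemma}\label{lem:shift}
Let $\psi$ be the density of a translate of $\omega W$, where $\omega>0$. There is an absolute constant $C_0$, independent of the dimension, such that for every vector $v$,
\[
\|v\cdot\nabla\psi\|_1\le\frac{C_0\|v\|_2}{\omega},
\qquad
\|\psi(\cdot-v)-\psi+v\cdot\nabla\psi\|_1\le\frac{C_0\|v\|_2^2}{\omega^2}.
\]
\end{lemma}

\begin{proof}
By translating and scaling, we may assume that $\psi$ is the density of $W$. The function $\phi$ is twice continuously differentiable on $\R$, and $J=\int_{-1}^1(\phi')^2/\phi$ is finite. The variables $\zeta_z=(\phi'/\phi)(W(z))$ are independent, with mean zero and variance $J$. Therefore
$\|\partial_v\psi\|_1=\EE|\sum_zv(z)\zeta_z|\le\sqrt J\|v\|_2$. Next,
\[
\frac{\partial_v^2\psi}{\psi}(W)=\Bigl(\sum_zv(z)\zeta_z\Bigr)^2+\sum_zv(z)^2\Bigl(\frac{\phi''}{\phi}(W(z))-\zeta_z^2\Bigr).
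\]
This gives $\|\partial_v^2\psi\|_1\le(2J+\|\phi''\|_1)\|v\|_2^2$. Taylor's formula with integral remainder yields the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
All sums over $h$ below range over the histories at which user $i$ speaks. By \eqref{eq:density}, the invariant and \eqref{eq:support}, the probability that the algorithm reaches $h$ and calls $\Ask$ there is
\begin{equation}\label{eq:poll}
P_{\bx}(h)\int\frac{v(x_i)}{L_{i,h}(x_i)}\,(\nu_{i,h}-\bar\nu_h)_+(v)\,dv\le P_{\bx}(h)\,\|\nu_{i,h}-\bar\nu_h\|_1 .
\end{equation}

\emph{The sum of squared steps.}
Define
\[
H_h(z,z')=\sum_b\Bigl(\sqrt{p_h(b\mid z)}-\sqrt{p_h(b\mid z')}\Bigr)^2,
\qquad
\mathcal H_h=\sum_{z\in X_i}H_h(z,o_i).
\]
The quantity $H_h(x_i,z)$ is at most the KL divergence from $p_h(\cdot\mid x_i)$ to $p_h(\cdot\mid z)$. Let $P$ be the distribution of the transcript on $\bx$, and let $P'$ be its distribution when $x_i$ is replaced by $z$. The chain rule gives $\sum_hP_{\bx}(h)H_h(x_i,z)\le\mathrm{KL}(P\|P')$. By privacy, this divergence is at most $D$. It is also at most $\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)\le D\|P-P'\|_1\le2D^2$. Since $H_h(z,o_i)\le2H_h(x_i,z)+2H_h(x_i,o_i)$, we obtain
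\begin{equation}\label{eq:hell}
\sum_hP_{\bx}(h)\,\mathcal H_h\le8M_iD_* .
\end{equation}
It remains to bound $\|\nu_{i,h}-\bar\nu_h\|_1$ in terms of $\mathcal H_h$. Let $\EE_b$ denote expectation over $b\sim p_h(\cdot\mid o_i)$. Put $\ell_b=L_{i,hb}/L_{i,h}$ and $s_b=\|\sqrt{\ell_b}-\mathbf 1\|_2^2$. Then $\EE_b\ell_b=\mathbf 1$ and $\EE_bs_b=\mathcal H_h$.

\emph{Part (a).}
Let $\psi$ be the density of $U$. Passing to logarithmic coordinates preserves $L^1$ distances between densities. Together with $\EE_b\ell_b=\mathbf 1$, this gives
\[
\|\nu_{i,h}-\bar\nu_h\|_1\le\EE_b\bigl\|\psi(\cdot-\ln\ell_b)-\psi+(\ell_b-\mathbf 1)\cdot\nabla\psi\bigr\|_1 .
\]
If $s_b\le1/4$, all coordinates of $\ell_b$ lie in $[1/4,9/4]$. Then $\|\ln\ell_b\|_2^2=O(s_b)$ and $\|\ell_b-\mathbf 1-\ln\ell_b\|_2=O(s_b)$. Lemma~\ref{lem:shift} with $\omega=\lambda/2$ bounds the norm on the right by $O(s_b/\lambda^2)$.

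If $s_b>1/4$, then $\|\ell_b-\mathbf 1\|_2\le2\sqrt{s_b}+s_b\le5s_b$. The norm is at most $2+O(s_b/\lambda)$, which is again $O(s_b/\lambda^2)$.

Hence $\|\nu_{i,h}-\bar\nu_h\|_1=O(\mathcal H_h/\lambda^2)$. Combining this with \eqref{eq:poll} and \eqref{eq:hell}, and adding the initial call, proves (a).

\emph{Part (b).}
Put $\Delta_b=L_{i,hb}-L_{i,h}$. Then $\EE_b\Delta_b=0$, and
\[
\Delta_b=(\sqrt{\ell_b}-\mathbf 1)\Bigl(\sqrt{L_{i,h}L_{i,hb}}+L_{i,h}\Bigr)
\]
shows that $\|\Delta_b\|_2^2\le4e^{2D}s_b$. We have $\bar\nu_h=\EE_b\,\nu_{i,h}(\cdot-\Delta_b)$. Lemma~\ref{lem:shift} with $\omega=\lambda e^{-D}/3$ therefore gives $\|\nu_{i,h}-\bar\nu_h\|_1=O(e^{4D}\mathcal H_h/\lambda^2)$. With the $M_i$ initial calls, this bounds the number of messages by the quantity in (b).

We check that every message is one bit. This is clear for the initial calls. The at most two vectors $\Delta_b$ have weighted mean zero, so they lie on a line through the origin. Let $\Theta$ be the orthogonal projection onto the complement of that line. The measures $\nu_{i,h}$ and $\bar\nu_h$ have the same image under $\Theta$, and hence so do the two sides of \eqref{eq:residual}. Draw $v$ from the normalized left side and $v'$ from $\xi_{h,v}$. Since $\EE[v'\mid v]=v$,
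\[
\EE\|\Theta(v'-v)\|_2^2=\EE\|\Theta v'\|_2^2-\EE\|\Theta v\|_2^2=0 .
\]
So $\xi_{h,v}$ is almost surely supported on a line.
\end{proof}

Taking $D=2d\varepsilon$ and $\lambda=\eta\varepsilon$ gives the result for sparse vectors.

\begin{corollary}\label{cor:sparse}
Let $1\le d\le n$, $M=|X_{n,d}|$ and $0<\eta\le\min\{1,1/\varepsilon\}$. Every $\varepsilon$-metric private protocol on $X_{n,d}$ has an exact $(1+\eta)\varepsilon$-metric private simulation in which each user sends $O(Md^2/\eta^2)$ messages in expectation. It also has one in which each user sends $O(Md^2e^{8\varepsilon d}/\eta^2)$ bits in expectation. For fixed $d,\varepsilon,\eta$, this is $O(n^d)$ bits.
\end{corollary}

\section{Lower Bounds}
\label{sec:lower}

The first theorem matches Corollary~\ref{cor:sparse} up to a constant factor, in both $n$ and the number of users.

\begin{theorem}\label{thm:many}
Fix $d\ge1$ and $\varepsilon,\varepsilon'>0$. There are $N_0,n_0,c,\delta>0$ such that, for all $N\ge N_0$ and $n\ge n_0$, some $N$-user protocol on $X_{n,d}$ has the following properties. It is $\varepsilon$-locally private, and hence $\varepsilon$-metric private. Every $(\varepsilon',\delta)$-metric private simulation of it with error $1/4$ takes at least $cNn^d$ turns in expectation on some input.
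\end{theorem}

The second theorem needs only two users.

\begin{theorem}\label{thm:two}
In each of the following regimes there are $\varepsilon$-metric private two-user protocols on $\{0,1\}^n$ for which every $(\varepsilon',2^{-n})$-metric private simulation with error $1/4$ takes, in expectation on some input, at least the stated number of turns:
\begin{enumerate}
\item[(a)] $2^{\Omega(n)}$, if $\varepsilon,\varepsilon'>0$ are fixed;
\item[(b)] $2^{n-o(n)}$, if $\varepsilon'\to0$ and $\varepsilon n/\log n\to\infty$.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:sparse} with $d=n$, the exponent in (b) is optimal whenever $\varepsilon'\ge(1+\eta)\varepsilon$ for a fixed $\eta>0$. Both theorems follow from one search problem.

\subsection{The Hidden Round Problem}

Consider the tree whose nodes are the strings over $[q]^2$ of length at most $T$. The strings of length $T$ are its leaves. For a leaf $\pi$, we write $\pi_{\le t}$ for its prefix of length $t$, and $w\sqsubseteq\pi$ if $w$ is a prefix of $\pi$. Every inner node $w$ carries a fixed, publicly known function $f_w:[K]\to[q]$.

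\begin{definition}[Hidden round problem]
Each of two users holds an input in $\{0,\dots,T-1\}\times[K]$. In a \emph{random instance} the inputs are $(s,y_1)$ and $(s,y_2)$, where the round $s$ and the keys $y_1,y_2$ are independent and uniform. The server outputs a leaf $\pi$ as a function of the view. It \emph{succeeds} if $\pi_{s+1}=(f_w(y_1),f_w(y_2))$ for $w=\pi_{\le s}$.
\end{definition}

The problem is easy to solve privately in $T$ rounds. The users walk down the tree and send uniform symbols, except that at depth $s$ they send noisy versions of $f_w(y_1)$ and $f_w(y_2)$.

This is a variant of the hidden layers problem \cite{br13,gkr}, which was brought to local privacy in \cite{jmr}. In our variant the two users have the same hidden layer. Their labels are generated from short keys by a random labelling of the tree, in the spirit of tree codes \cite{schulman}. The inputs therefore have only about $\log_2T$ bits.

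\begin{theorem}\label{thm:core}
There is an absolute constant $C\ge1$ with the following property. Let $\gamma\ge1$, $q=\lceil600\gamma\rceil^2$ and $M\ge e^{C\gamma}$. There is a hidden round problem with alphabet $[q]$ and $TK\le M$ such that every $(\gamma,1/100)$-locally private protocol that succeeds with probability at least $1/2$ on a random instance takes at least $Me^{-C\gamma}-1$ turns in expectation on that instance.
\end{theorem}

The proof uses three lemmas. The first puts a protocol into a convenient form. Call a two-user protocol \emph{$B$-smooth} if it has bounded length and no public randomness, all its probabilities $p_h(b\mid z)$ lie in $[1/3,2/3]$, and $P_{\bx}(h)\le BP_{\bx'}(h)$ for all $h$, $\bx$ and $\bx'$.

\begin{lemma}\label{lem:smooth}
Let $\gamma\ge1$ and $B=\lceil256e^{4\gamma}\rceil$. Suppose that a $(\gamma,1/100)$-locally private protocol succeeds with probability at least $1/2$ on a random instance and takes $\bar r<\infty$ turns in expectation. Then some $B$-smooth protocol succeeds with probability at least $0.4$ and never takes more than $100\bar r$ turns.
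\end{lemma}

\begin{proof}
Stop the protocol before it exceeds $100\bar r$ turns. Also stop it at a length that is exceeded with probability at most $0.01$. This is post-processing of the view. By Markov's inequality, it costs at most $0.02$ in success probability.

Next, replace each bit by an odd number of independent copies, each flipped with probability $1/3$, and let everyone continue according to their majority. Use enough copies that the probability of any wrong majority is at most $\delta_0=0.001/(1+e^\gamma)$. The bound on the number of turns is unchanged, and all conditional probabilities of bits now lie in $[1/3,2/3]$. On every input, the new view is within total variation distance $\delta_0$ of a fixed randomized function of the old view. The new protocol is therefore $(\gamma,\delta')$-locally private with $\delta'=0.011$.

Put $G=2e^\gamma$, and consider the likelihood vectors of this protocol. Fix $\bx$ and a user $i$, and let $\bx'$ be $\bx$ with $x_i$ replaced by $o_i$. Let $E^+$ be the event that $L_{i,h}(x_i)>G$ at some history, and let $E^-$ be the event that $L_{i,h}(x_i)<1/G$ at some history. Summing over the first such histories gives $\PP_{\bx'}[E^+]\le\PP_{\bx}[E^+]/G$ and $\PP_{\bx}[E^-]\le\PP_{\bx'}[E^-]/G$. Privacy then yields
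\[
\PP_{\bx}[E^+]\le\tfrac12\PP_{\bx}[E^+]+\delta',
\qquad
\PP_{\bx}[E^-]\le\tfrac12\PP_{\bx}[E^-]+\delta'/G .
\]
Hence $\PP_{\bx}[E^+\cup E^-]\le3\delta'$.

Now let each user behave as if her input were $o_i$ from the moment that $L_{i,h}(x_i)$ leaves $[1/G,G]$. This costs at most $6\delta'$ in success probability. One bit changes a likelihood by a factor of at most two, so all the new likelihoods lie in $[1/(2G),2G]$. By \eqref{eq:lik}, the probabilities of a history under two input pairs differ by a factor of at most $(2G)^4\le B$. The total loss in success probability is less than $0.1$. Finally, fix the best value of the public string.
\end{proof}

The second lemma chooses the functions $f_w$. It says that limited information about a key cannot predict its labels at many nodes of the same depth, except at a few depths.

\begin{lemma}\label{lem:labels}
Let $q,B\ge2$ be integers, $k=7B^3q^2$ and $K=Bk$. For every $T$ there are functions $f_w$, each taking every value exactly $K/q$ times, with the following property. Let $S$ be a nonempty prefix-closed set of inner nodes, let $A\subseteq S$, and let $\mu_0,\dots,\mu_{T-1}$ be distributions on $[K]$ whose point masses are at most $1/k$. Then
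\begin{equation}\label{eq:labels}
\sum_{t=0}^{T-1}\Biggl(\sum_{w\in A,\,|w|=t}\Bigl(\max_{a\in[q]}\mu_t(f_w^{-1}(a))-\frac2q\Bigr)-\ln(eB)\Biggr)_+\le\frac{7|S|\ln q}{k}.
\end{equation}
\end{lemma}

\begin{proof}
Choose the $f_w$ independently and uniformly among the functions that take every value $K/q$ times. The left side of \eqref{eq:labels} is convex in each $\mu_t$. It is therefore enough to consider $\mu_t$ uniform on a set $\Omega_t$ of size $k$.

Suppose that \eqref{eq:labels} fails. Remove from $A$ the depths that contribute zero, and let $\ell$ be the number of remaining depths. Then there are symbols $(a_w)_{w\in A}$ such that
\begin{equation}\label{eq:bad}
Z:=\sum_{w\in A}\bigl|\Omega_{|w|}\cap f_w^{-1}(a_w)\bigr|>\frac{2k|A|}{q}+k\ell\ln(eB)+7|S|\ln q .
\end{equation}
Fix $S$, $A$, the symbols and the $\ell$ sets. The summands of $Z$ are independent and hypergeometric. Theorem~\ref{thm:hoeffding} gives
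$\EE e^Z\le(1+(e-1)/q)^{k|A|}\le e^{2k|A|/q}$.
So \eqref{eq:bad} has probability at most $(eB)^{-k\ell}q^{-7|S|}$.

There are $\binom Kk^\ell\le(eB)^{k\ell}$ choices of the sets. For $|S|=m$, there are at most $(q+1)^m$ choices of $A$ with its symbols. There are at most $\binom{q^2m}{m-1}\le(eq^2)^m$ choices of $S$, as we see by listing in breadth-first order which children are present. The probability of any failure is thus at most
\[
\sum_{m\ge1}\bigl(e(q+1)q^{-5}\bigr)^m<1. \qedhere
\]
\end{proof}

The third lemma is the main step. When a node first becomes a likely part of the output, the server usually knows little about the labels there. At the end of that turn, it still knows little about the label of the user who was silent. With few turns, however, the next symbol after that node is already decided by then, and it is probably wrong.

\begin{lemma}\label{lem:main}
With the functions of Lemma~\ref{lem:labels}, a $B$-smooth protocol that takes at most $r$ turns succeeds on a random instance with probability at most
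\[
\frac{8(\ln B+4)}{\sqrt q}+B^2\sqrt{\frac{q(r+1)}{T}} .
\]
\end{lemma}

\begin{proof}
Let $\PP$ be the joint distribution of the random instance and the transcript $\tau$. Let $\PP_t=\PP[\,\cdot\mid s=t]$, with expectation $\EE_t$. Write $h_j$ for the first $j$ bits of $\tau$. We use two facts.
\begin{enumerate}
\item[(F1)] For events determined by $\tau$, we have $\PP/B\le\PP_t\le B\,\PP$. Hence $\PP_t[\,\cdot\mid h]\le B^2\,\PP[\,\cdot\mid h]$ for such events.
\item[(F2)] Under $\PP_t$ and given $h$, the two keys are independent and have point masses at most $B/K=1/k$. The conditional distribution of $y_i$ changes only when user $i$ speaks.
\end{enumerate}
Both follow from smoothness and the product form \eqref{eq:lik}. For a node $w$, let $m_w(h)=\PP[w\sqsubseteq\pi\mid h]$. For an inner node $w$ of depth $t$, let
\[
\rho_w(h)=\PP_t[w\sqsubseteq\pi\mid h],
\qquad
a_{w,i}(h)=\max_{a\in[q]}\PP_t[f_w(y_i)=a\mid h].
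\]
Along the transcript, $m_w$ is a $\PP$-martingale, $\rho_w$ is a $\PP_t$-martingale, and $a_{w,i}$ is a $\PP_t$-submartingale.

\emph{Step 1: heavy nodes.}
Let $\sigma_w$ be the first time $j$ with $\rho_w(h_j)\ge1/q$. Call $w$ \emph{heavy} if such a time exists, and let $A_t$ be the set of heavy nodes of depth $t$. Every inner node on the output path is heavy, because $\rho_w(\tau)=1$ there. By the maximal inequality,
\[
\EE_t|A_t|\le q\sum_{|w|=t}\rho_w(\emptyset)=q .
\]
Let $S$ be the set of inner nodes with $m_w(h_j)\ge1/(qB^2)$ for some $j$. It is prefix-closed, and by (F1) it contains all heavy nodes. The maximal inequality gives $\EE|S|\le qB^2T$.

Put $Y_{t,i}=\sum_{w\in A_t}a_{w,i}(\tau)$ and $Z_{t,i}=(Y_{t,i}-2|A_t|/q-\ln(eB))_+$. For each $\tau$, apply Lemma~\ref{lem:labels} with $A=\bigcup_tA_t$ and $\mu_t=\PP_t[y_i\in\cdot\mid\tau]$, which (F2) permits. It gives $\sum_tZ_{t,i}\le7|S|\ln q/k$. By (F1),
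\[
\frac1T\sum_t\EE_tZ_{t,i}\le\frac BT\cdot\frac{7qB^2T\ln q}{k}\le1 .
\]
Writing $Y_t=Y_{t,1}+Y_{t,2}$, we conclude that
\begin{equation}\label{eq:Y}
\frac1T\sum_t\EE_tY_t\le2(\ln B+4).
\end{equation}

\emph{Step 2: three ways to succeed.}
Call $j$ a \emph{break} if $j=0$ or bit $j$ ends a turn. The history $h_j$ determines whether $j$ is a break, and there are at most $r+1$ breaks. For a heavy node $w$, let $\bar\sigma_w$ be the first break at or after $\sigma_w$. At most one user speaks between these two stopping times. Optional stopping, applied to each node separately, gives
\begin{equation}\label{eq:stop}
\EE_t\sum_{w\in A_t}(a_{w,1}+a_{w,2})(h_{\sigma_w})
\le\EE_t\sum_{w\in A_t}(a_{w,1}+a_{w,2})(h_{\bar\sigma_w})
\le\EE_tY_t .
\end{equation}
Call a heavy node \emph{exposed} if $\max_ia_{w,i}(h_{\sigma_w})>q^{-1/2}$. Define its \emph{forecast} $c_w\in[q]^2$ as the first symbol $c$ that maximizes $m_{wc}(h_{\bar\sigma_w})$. If $s=t$ and the protocol succeeds, then at least one of the following events occurs.
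\begin{itemize}
\item $E_{t,1}$: the node $\pi_{\le t}$ is exposed.
\item $E_{t,2}$: some unexposed $w\in A_t$ has $c_w=(f_w(y_1),f_w(y_2))$.
\item $E_{t,3}$: the symbol $\pi_{t+1}$ differs from the forecast of $\pi_{\le t}$.
\end{itemize}

\emph{Step 3: the first two events.}
Since $a_{w,i}(\emptyset)=1/q$, an exposed node has $\sigma_w>0$. Every bit has conditional probability at least $1/3$, so one bit increases $\rho_w$ by a factor of at most three. Hence $\rho_w(h_{\sigma_w})\le3/q$ for an exposed node. By \eqref{eq:stop}, the expected number of exposed nodes of depth $t$ under $\PP_t$ is at most $\sqrt q\,\EE_tY_t$. Therefore
\[
\PP_t[E_{t,1}]=\sum_{|w|=t}\EE_t\bigl[\mathbf 1\{w\text{ exposed}\}\,\rho_w(h_{\sigma_w})\bigr]\le\frac{3}{\sqrt q}\,\EE_tY_t .
\]
Now let $w$ be heavy and unexposed. One user is silent between $\sigma_w$ and $\bar\sigma_w$. By (F2), that user still has $a_{w,i}\le q^{-1/2}$ at time $\bar\sigma_w$. Given $h_{\bar\sigma_w}$, the forecast is fixed and the keys are independent. So the forecast is correct with conditional probability at most $a_{w,1}a_{w,2}\le q^{-1/2}(a_{w,1}+a_{w,2})$. A union bound and \eqref{eq:stop} give $\PP_t[E_{t,2}]\le q^{-1/2}\EE_tY_t$.

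By \eqref{eq:Y}, these two events contribute at most $8(\ln B+4)/\sqrt q$ on average over $t$.

\emph{Step 4: the third event.}
Let $u_w(h)=m_w(h)-\max_cm_{wc}(h)$. Draw two output leaves independently from $\PP[\,\cdot\mid h]$. Their longest common prefix is $w$ with probability
\[
\sum_cm_{wc}(m_w-m_{wc})\ge m_wu_w\ge u_w^2 .
\]
These events are disjoint, so $\sum_wu_w(h)^2\le1$ for every $h$. Summing over the breaks gives
$\sum_{w\text{ heavy}}u_w(h_{\bar\sigma_w})^2\le r+1$.

The event $E_{t,3}$ is determined by $\tau$. We apply (F1), condition on $h_{\bar\sigma_w}$ for each $w$, and use the Cauchy--Schwarz inequality:
\[
\frac1T\sum_t\PP_t[E_{t,3}]
\le\frac BT\,\EE\sum_{w\text{ heavy}}u_w(h_{\bar\sigma_w})
\le\frac BT\sqrt{(r+1)\,\EE|S|}
\le B^2\sqrt{\frac{q(r+1)}T}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $B=\lceil256e^{4\gamma}\rceil$ and $K=7B^4q^2$. Choose the absolute constant $C\ge1$ so that $2500\,qB^4K\le e^{C\gamma}$ for all $\gamma\ge1$. Let $T=\lfloor M/K\rfloor$, and take the functions of Lemma~\ref{lem:labels}.

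Suppose that a protocol as in the theorem takes $\bar r<\infty$ turns in expectation. We have $\ln B+4\le14\gamma$, so the first term in Lemma~\ref{lem:main} is less than $0.2$. Lemmas~\ref{lem:smooth} and~\ref{lem:main} then give
$B^2\sqrt{q(100\bar r+1)/T}\ge0.2$. Hence
\[
\bar r\ge\frac{T}{2500\,qB^4}-\frac1{100}\ge Me^{-C\gamma}-1. \qedhere
\]
\end{proof}

\subsection{From Hidden Rounds to Sparse Vectors}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
For an integer $g$, put $\gamma=\max\{1,2dg\varepsilon'\}$, $q=\lceil600\gamma\rceil^2$ and $\ell=\lceil\log_2q\rceil$. Since $\ell=O(\log g)$, we can fix $g$ so large that
\[
\ell\exp\bigl(-\tfrac12\lfloor g/\ell\rfloor\tanh^2(\varepsilon/2)\bigr)\le0.1 .
\]
Let $N_0=2g$, $\delta=e^{-\gamma}/(200dg)$ and $M=|X_{n,d}|$. For large $n$, take the problem of Theorem~\ref{thm:core} and identify its $TK$ inputs with distinct vectors of $X_{n,d}$.

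\emph{The protocol.}
Form $\lfloor N/2g\rfloor$ disjoint groups, each made of two teams of $g$ users. Each group walks down its own copy of the tree in $T$ rounds. Within a team, assign $\lfloor g/\ell\rfloor$ users to each of the $\ell$ binary digits of a symbol.

At a node $w$, every user of the group sends one bit. If her input is a pair $(s,y)$ with $s=|w|$ and she has an assigned digit, she sends that digit of $f_w(y)$, flipped with probability $1/(1+e^\varepsilon)$. Otherwise she sends a fair coin. The server decodes one symbol for each team by majority votes, using a default symbol if the result is invalid, and moves to the corresponding child.

Along any transcript, the probabilities of a user's $T$ bits have product $2^{-T}$ times a number between $2/(1+e^\varepsilon)$ and $2e^\varepsilon/(1+e^\varepsilon)$. So the protocol is $\varepsilon$-locally private.

Give each group an independent random instance, with all members of its team $i$ holding $(s,y_i)$. By Hoeffding's inequality and the choice of $g$, the leaf of each group is successful with probability at least $0.8$.

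\emph{The reduction.}
Take a simulation as in the theorem and fix a group. We build a two-user protocol in which user $i$ plays all members of team $i$. The inputs and coins of the users outside the group are placed in the public string, so the server plays those users itself. The server decodes the simulated transcript and outputs the leaf of the group. It succeeds with probability at least $0.8-1/4>1/2$.

Changing the input of one of the two users takes at most $2dg$ single-coordinate changes in the simulation. Given the outsiders' inputs and the view of the simulation, the conditional distribution of the outsiders' coins does not depend on the inputs of the group. Revealing those coins is therefore post-processing. By group privacy, the two-user protocol is $(\gamma,1/100)$-locally private.

The two-user protocol has no more turns than the members of the group have in the simulation. By Theorem~\ref{thm:core}, the group takes at least $Me^{-C\gamma}-1$ turns in expectation. Summing over the groups gives
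$\lfloor N/2g\rfloor(Me^{-C\gamma}-1)=\Omega(Nn^d)$
turns in expectation on a random input, and hence on some fixed input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $1\le d\le n$ be a parameter. Put $\gamma=\max\{1,2d\varepsilon'\}$, $q=\lceil600\gamma\rceil^2$ and $\Delta=\lceil\ln(10q)/\varepsilon\rceil$. A greedy choice gives a code in $X_{n,d}$ with pairwise distances greater than $2\Delta$ and size $M\ge|X_{n,d}|/|X_{n,2\Delta}|$. For the values of $d$ chosen below and large $n$, we will have $M\ge e^{C\gamma}$. Identify the inputs of the problem of Theorem~\ref{thm:core} with codewords, and discard the unused codewords.

The two users walk down the tree, each sending one symbol of $[q]$ per round. Suppose that a user's vector is at distance $j<\Delta$ from a codeword $(s,y)$. At the node $w$ of depth $s$, she sends the symbol $a$ with probability
\[
\frac{\exp(\theta\,\mathbf 1\{a=f_w(y)\})}{e^\theta+q-1},
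\qquad\text{where }\theta=\varepsilon(\Delta-j).
\]
In all other cases she sends a uniform symbol, which corresponds to $\theta=0$. The logarithm of this probability is $1$-Lipschitz in $\theta$. Two adjacent vectors cannot be attached to different codewords, and their values of $\theta$ differ by at most $\varepsilon$. So the protocol is $\varepsilon$-metric private on $\{0,1\}^n$.

On a codeword, $e^\theta\ge10q$, so the protocol succeeds with probability at least $0.8$. A simulation with error $1/4$ succeeds with probability more than $1/2$. If $2^{-n}\le e^{-\gamma}/(200d)$, its restriction to the codewords is $(\gamma,1/100)$-locally private. Theorem~\ref{thm:core} then bounds its expected number of turns from below by
\[
\frac{|X_{n,d}|}{|X_{n,2\Delta}|}\,e^{-C\gamma}-1 .
\]

For (a), take $d=\lfloor ne^{-2C\varepsilon'-1}\rfloor$. For large $n$, we have $\gamma=2d\varepsilon'\le n/e^2$, so the condition on $2^{-n}$ holds. Also $|X_{n,d}|\ge(n/d)^d\ge e^{C\gamma+d}$ and $|X_{n,2\Delta}|=n^{O(\log n)}$. The bound is $2^{\Omega(n)}$.

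For (b), take $d=n$. Then $\gamma=o(n)$ and $\Delta=o(n)$. The condition holds for large $n$, and $|X_{n,2\Delta}|=2^{o(n)}$. The bound is $2^{n-o(n)}$.
\end{proof}

\section{Application: Information Complexity}
\label{sec:ic}

The bound in Theorem~\ref{thm:comm}(a) grows only linearly in $D$. Any protocol becomes private, with a logarithmic budget, if its inputs are slightly randomized. The compressor therefore also applies to protocols with no privacy guarantee.

Let $f:X_1\times X_2\to\{0,1\}$, where $M_1\le M_2$, and let $F=M_1M_2$. For inputs $(\mathsf X,\mathsf Y)$ with distribution $\mu$, the internal information cost of a protocol $\Pi$ with view $V$ is
\[
\IC_\mu(\Pi)=I(\mathsf X;V\mid\mathsf Y)+I(\mathsf Y;V\mid\mathsf X).
\]
As in \cite{brsch}, let $\IC_\mu(f)$ be the infimum over protocols of bounded length whose view determines $f$ without error on every input. Let $\IC_{r,\mu}(f)$ be the infimum over those that always take at most $r$ turns. Public randomness changes neither infimum, since the cost is an average over its values.

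\begin{theorem}\label{thm:ic}
For every $f$ and $0<\alpha\le1/2$, there is
\[
r=O\bigl(M_1\alpha^{-1}\log^2(F/\alpha)\bigr)=O\bigl(\sqrt F\,\alpha^{-1}\log^2(F/\alpha)\bigr)
\]
such that $\IC_{r,\mu}(f)\le\IC_\mu(f)+\alpha$ for every $\mu$. The implied constant is absolute.
\end{theorem}

\begin{lemma}\label{lem:info}
Let $\Pi$ be a two-user protocol with pure local privacy and no public randomness, and let $\Pi'$ be its simulation with the multiplicative blur. Then $\IC_\mu(\Pi')\le\IC_\mu(\Pi)+2\lambda^2$ for every $\mu$.
\end{lemma}

\begin{proof}
Write the final vectors as $\Lambda_i=L_{i,\tau}e^{U_i}$, and let $\psi_i$ be the density of the blur $U$ on $\R^{X_i}$. By \eqref{eq:density}, the triple $(\tau,U_1,U_2)$ is a sufficient statistic of the view $V'$ of $\Pi'$. By \eqref{eq:density} and the invariant, its three parts are independent given the inputs, and $U_i$ has density $e^{u(x_i)}\psi_i(u)$. Hence
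\[
I(\mathsf X;V'\mid\mathsf Y)=I(\mathsf X;\tau\mid\mathsf Y)+I(\mathsf X;U_1\mid\mathsf Y,\tau).
\]
The last term is at most
\[
\max_z\mathrm{KL}\bigl(e^{u(z)}\psi_1\,\big\|\,\psi_1\bigr)\le\max_z\mathrm{Var}\bigl(e^{U(z)}\bigr)\le\sinh^2(\lambda/2)\le\lambda^2 .
\]
The same argument applies to the second user.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
Let $0<\beta\le1/2$ and $\theta=(\beta/F)^2$. Fix $\mu$, and take a zero-error protocol $\Pi_0$ of bounded length, without public randomness, whose cost is at most $\IC_\mu(f)+\beta$.

\emph{Step 1: adding privacy.}
In $\Pi_1$, each user secretly replaces her input by a uniform one with probability $\theta$, and then the users run $\Pi_0$. Fix one user's input. On every input of the other user, a transcript has at least $\theta/F$ times its largest probability over that user's inputs. So $\Pi_1$ is $D$-locally private with $D=\ln(F/\theta)\le3\ln(F/\beta)$.

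The event that a replacement occurs is independent of the inputs, and adding its indicator to the view can only increase the cost. Therefore $\IC_\mu(\Pi_1)\le\IC_\mu(\Pi_0)+2\theta\ln F$.

\emph{Step 2: compressing.}
Simulate $\Pi_1$ with the multiplicative blur and $\lambda=\sqrt\beta$. By Lemma~\ref{lem:info}, the cost grows by at most $2\beta$. The number of turns is at most one more than twice the number of messages of the first user. By Theorem~\ref{thm:comm}(a) and Markov's inequality, there is an integer
\[
r_1=O\bigl(M_1\beta^{-1}\log(F/\beta)\bigr),
\]
independent of $\mu$, such that the simulation exceeds $r_1$ turns with probability at most $1/2$.

\emph{Step 3: restoring zero error.}
Let $\tau$ be the simulated transcript. The inputs on which $\Pi_0$ can produce $\tau$ form a rectangle, and $f$ is constant on it. Each user announces whether her input lies in her side of the rectangle. If both say yes, the value of $f$ is known. Otherwise they exchange their inputs. This check takes at most four turns, and it gives the correct value whatever happened before it.

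By exactness, each user says no with probability at most $\theta$. The messages of the check thus have entropy $O(\theta\ln(F/\theta))=O(\beta)$, and they add at most twice that amount to the cost. We obtain a zero-error protocol $\Pi_2$ of bounded length with cost at most $\IC_\mu(f)+C_1\beta$, where $C_1$ is an absolute constant.

\emph{Step 4: bounding the turns in the worst case.}
Let $\Gamma(r)=\sup_\mu\bigl(\IC_{r,\mu}(f)-\IC_\mu(f)\bigr)$. Exchanging the inputs shows that $\Gamma(4)\le\ln F$. Let $r\ge4$, and let $E$ be the event that the simulation in $\Pi_2$ is about to begin turn $r_1+1$. By averaging, we can fix the public string of $\Pi_2$ so that
\[
\IC_\mu(\Pi_2)+\Gamma(r)\,\PP[E]\le\IC_\mu(f)+C_1\beta+\Gamma(r)/2 .
\]
At each of the finitely many histories $h$ where $E$ occurs, let $\mu_h$ be the conditional distribution of the inputs. The remainder of $\Pi_2$ after $h$ is a zero-error protocol for $f$, so its cost under $\mu_h$ is at least $\IC_{\mu_h}(f)$. Replace it by an $r$-turn protocol whose cost is arbitrarily close to $\IC_{r,\mu_h}(f)\le\IC_{\mu_h}(f)+\Gamma(r)$.

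By the chain rule, the cost of a protocol is the cost of an initial part plus the expected cost of the remainder under the conditional distribution. So the replacement increases the cost by at most $\Gamma(r)\PP[E]$, up to an arbitrarily small amount. The new protocol always takes at most $r_1+r$ turns. Since $\mu$ was arbitrary,
\[
\Gamma(r+r_1)\le C_1\beta+\Gamma(r)/2 .
\]
Iterating $j=\lceil\log_2(F/\beta)\rceil$ times gives $\Gamma(4+jr_1)\le(2C_1+1)\beta$. Taking $\beta=\alpha/(2C_1+1)$ completes the proof.
\end{proof}

The two-bit AND function requires $r=\Omega(\alpha^{-1/2})$ \cite{bgpw}. The worst-case exponent of $1/\alpha$ therefore lies between $1/2$ and $1$. We do not determine it.

\section{Conclusion}

For one report, the cost of private communication is governed by the privacy budget and the sparsity. For general interactive protocols, it is governed by the number of possible inputs. With fixed privacy parameters and a small increase of the budget, a user never needs to upload more than a constant number of bits per possible input, in expectation. With enough users, some protocols require that many. On sparse vectors with fixed $d$, the cost is $\Theta(n^d)$ bits per user.

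Several questions remain. Our bounds do not determine the best dependence on the budgets or on their increase $\lambda$. The compressor computes transport plans in dimension $M$, and we have no efficient implementation. Finally, our lower bounds use a long output that the server must produce. We do not know whether a task with a one-bit output can require as much private communication.

\end{document}
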